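# Efficient Estimation of Multidimensional Matching Models without Smoothness: a Convexity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the production technology in the two-skill worker-job matching model of Kim and Lee (2024) can be estimated efficiently without any smoothness assumption. Their efficiency theorem requires more than two derivatives of the wage function and of the least favorable directions. We use only the convexity of wages, which equilibrium implies. The skill density need only be measurable and bounded above and below. The job distribution may be discrete, singular, or unbounded, so the assignment may be discontinuous. With $d\ge3$ skills, convexity is not enough: efficient estimation is possible if and only if the wage function is assumed to have Hölder smoothness at least $1+d/2$.

## 1. Introduction

Complementarities between workers' skills and jobs' requirements govern both sorting and pay. With transferable utility and a bilinear surplus, the equilibrium wage is a convex function of skills, and its gradient determines each worker's job. Kim and Lee (2024, KL henceforth) use this structure to identify the technology from noisy observations of wages and jobs. Their main estimation result (Theorems 2 and 3) is that a sieve GLS estimator is asymptotically normal and efficient when there are two skills and no between-task complementarities.

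That result assumes that the wage function and the least favorable directions have Hölder smoothness $m>2$. Equilibrium does not deliver this property. It forces the job distribution to have compact, connected support. With finitely many occupations, for instance, wages are piecewise affine and the assignment jumps. Jumps can also occur when the job support is connected but not convex (Caffarelli, 1992).

In this paper, we remove both smoothness assumptions. For two skills, we construct an estimator that attains KL's efficiency bound under convexity alone, with between-task complementarities allowed (Theorem 1). We require the skill density to be bounded above and below, but it need not be continuous anywhere.

Integration by parts turns the equilibrium condition into equations that are linear in the technology. These involve Lebesgue integrals, which must be computed from sample points of unknown density. Averaging within cells of $k$ observations is efficient only if $k\to\infty$, yet it can leave a bias of order $\sqrt{k/n}$. Higher-order corrections remove the bias but inflate the variance, so we can afford them only on a region of vanishing area. The main step is to show that such a region can be found from the data. The curvature of a convex function cannot concentrate on sets thinner than curves. In the plane, this is just enough to detect the irregularities of the density that matter.

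Two skills is the exact limit of this phenomenon. For $d\ge3$, smoothness $1+d/2$ suffices for efficiency (Theorem 2), and no smaller exponent permits even $\sqrt n$-consistency (Theorem 3).

After a review of earlier work, Section 2 sets out the model and its efficiency bound. Section 3 constructs the estimator, Section 4 states the results, and Section 5 discusses their limitations. The appendices contain the proofs.

### 1.1 Related literature

Bojilov and Galichon (2016) and Lindenlaub (2017) study bilinear matching with Gaussian characteristics. KL remove normality using the sieve theory of Ai and Chen (2003) and Chen (2007). Peyré, Poon, and Tron (2026) identify a bilinear cost up to scale from the transport plan alone, under curvature conditions. Kuchibhotla, Patra, and Sen (2023) study efficiency with a convex nuisance function of one variable.

Integration by parts is familiar from average derivative estimation (Powell, Stock, and Stoker, 1989). Integrals under an unknown design density are estimated by Lewbel and Schennach (2007) in one dimension and by Delyon and Portier (2016) for smooth densities. The closest result for rough densities is Theorem 1 of Holzmann and Meister (2024). It gives the rate $n^{-1/2}$ for integrands of Hölder smoothness $s\ge d/2$, with a bias bound that is negligible when $s>d/2$. Higher-order influence functions give efficiency for related functionals when two Hölder exponents sum to more than $d/2$ (Robins et al., 2008; Liu et al., 2017). These results anticipate Theorem 2 away from its endpoint. They do not cover Theorem 1, where both the integrand and the density may be discontinuous.

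We borrow several devices. Cross-fitting goes back to Schick (1986). Our bias correction is a geometric-series expansion of an inverse density, in the spirit of Robins et al. (2008). Inverse-distance weighting was used to detect a path in a planar lattice by Arias-Castro et al. (2008) and Berger and Peres (2013). The nearest-point argument in Lemma 3 is the weak maximum principle of potential theory (Landkof, 1972). Our lower bound adapts the correlated perturbations of Robins et al. (2009) and reaches a pointwise conclusion of the kind in Ritov and Bickel (1990). The new ingredient is the link between convexity and detection in Lemma 3, which makes a selective bias correction possible.

## 2. Econometric model and efficiency bound

Workers have skills $x\in\mathcal X=[0,1]^d$, $d\ge2$. Any rectangle can be rescaled to this one. A match with a job $y\in\mathbb R^d$ produces $x'Ay+x'b$. The vector $\theta$ lists the entries of $(A,b)$ that are not restricted to zero, so $A$ may be full or diagonal. Its true value is $\theta_0$.

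**Assumption 1.** (i) Skills have a density $p$ on $\mathcal X$ that is bounded and bounded away from zero. (ii) The job distribution has finite second moments and is not concentrated on a hyperplane. (iii) $A_0$ is invertible.

By Brenier's theorem (Villani, 2003, Theorem 2.12; KL, Proposition 1), the equilibrium wage $g$ is convex and the assignment $y^*$ satisfies
$$A_0y^*(x)+b_0=\nabla g(x)\quad\text{a.e.}\tag{2.1}$$
In particular, $g$ belongs to the Sobolev space $W^{1,2}$ of the open cube. We observe $n$ i.i.d. triples $(w_i,x_i,y_i)$ with
$$w_i=g(x_i)+\varepsilon_{wi},\qquad y_i=y^*(x_i)+\varepsilon_{yi},\qquad \varepsilon_i=(\varepsilon_{wi},\varepsilon_{yi}')'.$$

**Assumption 2.** $\mathbb E[\varepsilon_i|x_i]=0$, and the eigenvalues of $\Sigma_0(x)=\mathrm{Var}(\varepsilon_i|x_i=x)$ are bounded and bounded away from zero.

**Assumption 3.** Either (i) $\mathbb E|\varepsilon_i|^{2+\delta}<\infty$ for some $\delta>0$, or (ii) a uniformly consistent estimator of $\Sigma_0(\cdot)$ is available.

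None of these bounds needs to be known. Write $Dv=(v,\nabla v')'$ and $\zeta_i(\theta)=(w_i,(Ay_i+b)')'$. Then
$$\zeta_i(\theta_0)=Dg(x_i)+e_i,\qquad e_i=(\varepsilon_{wi},(A_0\varepsilon_{yi})')'.$$
The map $\zeta_i$ is affine, with Jacobian $Z(y_i)$ defined by $Z(y)\theta=(0,(Ay+b)')'$. Let
$$M(x)=Z(y^*(x)),\qquad \Gamma(x)=\mathrm{Var}(e_i|x_i=x)/p(x).$$
Integrals and $L^2$ norms are with respect to Lebesgue measure unless indicated otherwise.

Moving $(\theta,g)$ in the direction $(t,v)$ moves the conditional mean of $(w_i,y_i')'$ by $\mathrm{diag}(1,A_0^{-1})(Dv-Mt)$. The information matrix $V$ of the conditional moment model (Chamberlain, 1992; Ai and Chen, 2003) is therefore given by
$$t'Vt=\inf_{v\in W^{1,2}}\int (Mt-Dv)'\,\Gamma^{-1}(Mt-Dv).\tag{2.2}$$
As in KL, efficiency means attaining the variance $V^{-1}$. For $d=2$ and diagonal $A$, reparametrizing by $(A^{-1},b)$ turns $V$ into the matrix $V_0$ of their Theorem 3. Convexity does not shrink the closed span of the nuisance directions, because every polynomial is a difference of two polynomials convex on $\mathcal X$.

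A *test field* is a smooth map $\psi:\mathcal X\to\mathbb R^d$ that vanishes near the boundary. Put $L\psi=(\operatorname{div}\psi,\psi')'$. Then
$$L\psi(x_i)'\zeta_i(\theta_0)=\operatorname{div}(g\psi)(x_i)+L\psi(x_i)'e_i,\qquad \int\operatorname{div}(g\psi)=0.\tag{2.3}$$
Thus $L\psi/p$ is a valid instrument whatever $g$ is. Let $\mathcal H$ be the $L^2$ closure of the functions $L\psi$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. The next proposition shows that these instruments exhaust the information.

**Proposition 1.** *Let Assumptions 1 and 2 hold. There is a matrix function $H$ with columns in $\mathcal H$ such that $\Pi(\Gamma H-M)=0$ and*
$$V=\int H'\Gamma H=\int H'M.$$
*Moreover, $\Pi Mt\ne0$ for $t\neq0$, and $V$ is positive definite.*

## 3. Weighted instrumental-variables estimation

Split the sample into halves of size $N=n/2$, discarding one observation if $n$ is odd. Each half serves once as the *main* sample, with the other as its *pilot*. We describe Steps 1 and 2 for $d=2$. Appendix B modifies them for $d\ge3$.

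For a power of two $k\in[16,\log N]$, let $h=h_k$ be the power of $1/2$ with $k\le Nh^d<2^dk$. *Cells* $Q$ are the dyadic cubes of side $h$, and *subcells* $q$ are those of side $h/k$. A cube $S$ has center $c_S$ and volume $|S|$. It contains $n_S$ pilot points and $N_S$ main points. Let $p_r$ be the function obtained by averaging $p$ over dyadic cubes of side $r$. The roughness of $p$ in a cell, and its pilot estimate, are
$$a_Q=\frac1{|Q|}\int_Q(p_{h/k}-p_h)^2,\qquad 
\hat a_Q=\frac{k^d\sum_{q\subset Q}n_q(n_q-1)-n_Q(n_Q-1)}{N(N-1)h^{2d}}.$$

**Step 1: flag cells and choose $k$.** Put
$$\ell=k^{21k},\qquad K(z)=\frac{1\{|z|\le2^{\ell+2}h\}}{1+|z|/h},\qquad T_Q=\sum_{Q'}K(c_Q-c_{Q'})\,\hat a_{Q'}.$$
Flag $Q$ if $T_Q>\ell^{2/3}$. Call $k$ *admissible* if $2^{\ell+2}h\le1$. Let $\hat k$ be the largest admissible $k$ whose flagged cells have total area at most $k^{-6k}$. The remaining steps use $k=\hat k$.

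**Step 2: compute weights.** We approximate $\int_Qf$ by a rule $I_Q(f)$ based on the main points.

- If $Q$ is nonempty and unflagged, $I_Q(f)$ is $|Q|$ times the sample mean of $f$ in $Q$.
- If $Q$ is empty, $I_Q(f)$ is $|Q|$ times the sample mean of $f$ in the smallest nonempty dyadic square containing $Q$.
- If $Q$ is nonempty and flagged, let $\xi_0,\dots,\xi_s$ be its first $s+1=\min(N_Q,k)$ points in sample order. Let $m_j$ count the indices $1\le i<j$ for which $\xi_i$ and $\xi_j$ share a subcell. Set
$$I_Q(f)=|Q|\Big[f(\xi_0)+k^{-1/2}\sum_{j=1}^s(1-k^{3/2})^{m_j}\{f(\xi_j)-f(\xi_0)\}\Big].\tag{3.1}$$

The weights $\omega_i$ are the coefficients in $\sum_QI_Q(f)=N^{-1}\sum_i\omega_if(x_i)$.

**Step 3: estimate the instrument.** Partition $\mathcal X$ into dyadic cubes with side in $(1/(2\log N),1/\log N]$. From the pilot sample, compute on this partition the histogram $\hat p$, the means $(\hat g,\hat y)$ of $(w_i,y_i)$, and their within-cube covariance matrix $\hat\Sigma$. Under Assumption 3(ii), use the given estimator as $\hat\Sigma$ instead. Let $\tilde\theta$ minimize $\|\Pi(\hat g,(A\hat y+b)')'\|_2$, and set
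$$\hat M=Z(\hat y),\qquad \hat\Gamma=\mathrm{diag}(1,\tilde A)\,\hat\Sigma\,\mathrm{diag}(1,\tilde A)'/\hat p.$$

Fix a sequence of test fields whose images under $L$ span a dense subspace of $\mathcal H$. Let $\Psi_k$ consist of the linear combinations of the first $k$ fields that vanish within distance $1/\log k$ of the boundary and have $C^{d+1}$ norm at most $\log k$. These sets are compact, convex, and increasing, and their union is the whole span. The $j$th column of $\hat H$ is $L\hat\psi_j$, where
$$\hat\psi_j=\arg\min_{\psi\in\Psi_{\hat k}}\int\big\{(L\psi)'\hat\Gamma L\psi-2(L\psi)'\hat M_j\big\}.\tag{3.2}$$

**Step 4: solve.** Let $\hat B_i=\omega_i\hat H(x_i)$, computed with observation $i$ in the main sample. The estimator $\hat\theta_n$ solves the linear system
$$\sum_{i=1}^n\hat B_i'\,\zeta_i(\theta)=0.$$
Put $\hat V=n^{-1}\sum_i\hat B_i'Z(y_i)$. If any step is undefined, set $\hat\theta_n=0$.

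## 4. Asymptotic theory

The weights must be close to $1/p$, so that the variance is right. They must also integrate the possibly discontinuous function $\operatorname{div}(g\psi)$ with error $o_p(N^{-1/2})$. The following proposition establishes both properties.

**Proposition 2.** *Let $d=2$ and let Assumption 1 hold. With sums over the main sample and $h=h_{\hat k}$:*

*(i) $\hat k\to_p\infty$;*

*(ii) $N^{-1}\sum_i\{\omega_i-1/p_h(x_i)\}^2=O_p(\hat k^{-1/2})$;*

*(iii) $N^{-1/2}\sum_i\omega_i\operatorname{div}(g\psi)(x_i)=o_p(1)$ for any $\psi\in\Psi_{\hat k}$ chosen from the pilot sample.*

This leads to the main result.

**Theorem 1.** *Let $d=2$ and let Assumptions 1–3 hold. Then $\hat V\to_pV$ and*
$$\sqrt n(\hat\theta_n-\theta_0)=-V^{-1}\frac1{\sqrt n}\sum_{i=1}^n\frac{H(x_i)'e_i}{p(x_i)}+o_p(1)\ \to_d\ N(0,V^{-1}).$$

Table 1 compares the hypotheses with those of KL.

**Table 1. Conditions for efficiency with two skills**

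| | KL, Theorem 3 | Theorem 1 |
|---|---|---|
| Wage function | Hölder, $m>2$ | convex (implied by equilibrium) |
| Least favorable directions | Hölder, $m>2$ | no condition |
| Job support | compact and connected (implied) | not contained in a line |
| Matrix $A$ | diagonal, invertible | invertible |
| Parameter space | compact | no condition |
| Nonsingular information | assumed | proved |
| Estimator of $\Sigma_0(\cdot)$ | uniform rate $o_p(n^{-1/4})$ | Assumption 3 |
| Skill density | no stated bounds | bounded above and below |

The last row is the only condition we add. KL's rate proof tacitly uses a lower bound, through an interpolation inequality, and they invoke both bounds to justify smoothness.

We next turn to more skills. Let $\Lambda^m$ be the space of functions on $\mathcal X$ with bounded derivatives up to order $\lceil m\rceil-1$, those of highest order being Hölder with exponent $m-\lceil m\rceil+1$.

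**Theorem 2.** *Let $d\ge3$, let Assumptions 1–3 hold, and let $g\in\Lambda^{1+d/2}$. With the weights of Appendix B, the conclusions of Proposition 2 and Theorem 1 hold.*

For the converse, fix $m\ge2$ and let $\iota$ denote the first coordinate vector. Let $\mathcal P_m$ be the family of laws in which:

- $p$ is continuous with values in $[1/2,3/2]$;
- $g=|x|^2/2+v$ with $\|v\|_{\Lambda^m}\le c_0$, where $c_0>0$ is small enough to make $g$ strongly convex;
- $A=\mathrm{diag}(\alpha,1,\dots,1)$ and $b=\beta\iota$, with $\alpha\in[1,2]$ and $\beta\in[0,1]$;
- $\varepsilon_i\sim N(0,I)$ independently of $x_i$.

Gradients of convex functions are optimal transport maps, so these laws are equilibria. They satisfy Assumptions 1–3.

**Theorem 3.** *Let $\hat\alpha_n$ be any sequence of estimators.*

*(i) Let $d\ge3$, $2\le m<1+d/2$, and $\kappa>\max\{1/4,\ (2m-2)/(d+2m-2)\}$. There is a fixed law in $\mathcal P_m$ under which $n^\kappa(\hat\alpha_n-\alpha)$ is not bounded in probability. In particular, this holds for $\kappa=1/2$.*

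*(ii) Let $d=2$. For any bounded family of positive numbers $s_P$,*
$$\sup_{P\in\mathcal P_2}\sup_t\big|P\{\sqrt n(\hat\alpha_n-\alpha)\le t\}-\Phi(t/s_P)\big|\not\to0.$$

*Both statements also hold for $\beta$.*

Together, the theorems give a complete classification. Among laws satisfying Assumptions 1, 2, and 3(i) with $g\in\Lambda^m$, an estimator that is efficient at every law exists if and only if $d=2$ or $m\ge1+d/2$. Part (ii) shows that the convergence in Theorem 1, which is pointwise like KL's, cannot be made uniform by any estimator.

**Remark 1.** If $d=2$ and $p$ is Hölder continuous with any positive exponent, Step 1 can be skipped. Flag no cells and take the largest power of two $k\le\log N$. Eventually $a_Q\le k^{-2}$ for all $Q$, so the term $U_k$ in Appendix A vanishes and the same proof applies.

## 5. Conclusion

With two skills, the convexity implied by equilibrium can replace every smoothness assumption in KL's efficiency theorem. With more skills it cannot, and the smoothness required is exactly $1+d/2$.

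These are results about what is attainable asymptotically. The constants in Step 1 were chosen to simplify the proof and are far too large for practical sample sizes. Finding a practical flagging rule remains open. We also make no claim about KL's sieve GLS estimator itself under convexity alone.

## Appendix A. Technical proofs

Constants $c,C>0$ may depend on the law of the data, but not on $N$, $k$, or the pilot sample. We write $a\lesssim b$ for $a\le C(\log k)^Cb$. Balls $B(x,r)$ are closed, and $\operatorname{osc}_Sf$ is the essential supremum of $|f(x)-f(z)|$ over $x,z\in S$.

**Proof of Proposition 1.** By the definition of weak derivatives, $\mathcal H^\perp=\{Dv:v\in W^{1,2}\}$. The eigenvalues of $\Gamma$ are bounded above and below. Hence each column $M_j$ has a projection $Dv_j$ onto this closed subspace in the inner product of (2.2). Put $H_j=\Gamma^{-1}(M_j-Dv_j)$. The normal equations say that $H_j\in\mathcal H$, and $\Gamma H_j-M_j\in\mathcal H^\perp$ by construction. Both formulas for $V$ follow.

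If $t'Vt=0$ or $\Pi Mt=0$, then $Mt=Dv$ for some $v$. The first coordinate gives $v=0$, so $Z(y^*(x))t=0$ a.e. Assumption 1(ii) forces $t=0$. ∎

**Lemma 1.** *In any dimension $d\geq2$, $\mathbb E\hat a_Q=a_Q$, and $\mathrm{Var}(\sum_Qt_Q\hat a_Q)\le Ck^{d-2}\sum_Qt_Q^2$ for all real $t_Q$.*

*Proof.* Let $P$ be the law of $x_i$. Unbiasedness follows from $a_Q=h^{-2d}\{k^d\sum_{q\subset Q}P(q)^2-P(Q)^2\}$. The weighted sum is a U-statistic with kernel
$$u(x,z)=h^{-2d}\sum_Qt_Q1\{x,z\in Q\}\big(k^d1\{x,z\text{ share a subcell}\}-1\big).$$
With $u_1(x)=\mathbb Eu(x,x_2)$, boundedness of $p$ gives $\mathbb Eu_1^2\le Ch^{-d}\sum t_Q^2$ and $\mathbb Eu^2\le Ck^dh^{-2d}\sum t_Q^2$. The variance is at most $4\mathbb Eu_1^2/N+2\mathbb Eu^2/\{N(N-1)\}$, and $Nh^d\ge k$. ∎

The next lemma is a standard estimate. The Laplacian $\Delta G$ of a convex function is a nonnegative measure.

**Lemma 2.** *If $G$ is convex on $\mathbb R^2$, then $\operatorname{osc}_{B(x,r)}\nabla G\le\Delta G(B(x,4r))/r$.*

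*Proof.* By mollification we may take $G$ smooth. Translate and subtract a tangent plane, so that $x=0$ and $G\ge G(0)=0$. Since $G(z)\le z'\nabla G(z)$, the divergence theorem bounds the mean of $G$ on the circle of radius $4r$ by $\bar m=\Delta G(B(0,4r))/(2\pi)$. As $G$ is nonnegative and subharmonic, the Poisson formula gives $G\le3\bar m$ on $B(0,2r)$. For $|z|\le r$, a step of length $r$ along $\nabla G(z)$ raises $G$ by at least $r|\nabla G(z)|$. Hence $|\nabla G(z)|\le3\bar m/r$, and the oscillation is at most $6\bar m/r$. ∎

Now let $d=2$. For a convex function, the suprema of $|g|$ and $r|\nabla g|$ on a ball of radius $r/2$ are bounded by a constant times the average of $|g|$ on the concentric ball of radius $r$ (Evans and Gariepy, 1992, Section 6.3). Thus $|g|+|\nabla g|\lesssim1$ on $[1/\log k,1-1/\log k]^2$. Let $G_k$ be the supremum of the supporting planes of $g$ at points of this square. It is convex on $\mathbb R^2$, equals $g$ on the square, and has Lipschitz constant $\lesssim1$.

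Let $\nu$ be $\Delta G_k$ plus Lebesgue measure. The divergence theorem gives $\nu(B(0,6))\lesssim1$. For a dyadic square $S$, define
$$\sigma(S)=\inf_{r\ge\mathrm{side}(S)}\nu(B(c_S,4r))/r.$$
For $\psi\in\Psi_k$, the function $f=\operatorname{div}(g\psi)$ equals $G_k\operatorname{div}\psi+\nabla G_k'\psi$ a.e. Therefore
$$\|f\|_\infty\lesssim1,\qquad \operatorname{osc}_Sf\lesssim\sigma(S),\qquad \sum_{S:\ \mathrm{side}(S)=r}|S|\,\sigma(S)\lesssim r.\tag{A.1}$$
The second bound follows from $\operatorname{osc}_{B(x,r)}f\lesssim r+\operatorname{osc}_{B(x,r)}\nabla G_k$ and Lemma 2. The third holds because the balls $B(c_S,4r)$ have bounded overlap.

Call a cell *rough* if $a_Q>k^{-2}$, and put
$$U_k=\sum_{Q\text{ rough and unflagged}}|Q|\,\sigma(Q).$$

**Lemma 3.** *$\hat k\to_p\infty$ and $U_{\hat k}=O_p(h_{\hat k}/\hat k)$.*

*Proof.* In the plane, $\sum_{Q'}K(c_Q-c_{Q'})^2\le C\ell$. Lemma 1 and Chebyshev's inequality give
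$$\Pr\{|T_Q-\mathbb ET_Q|\ge\ell^{2/3}/2\}\le C\ell^{-1/3}=Ck^{-7k}.\tag{A.2}$$

Fix $k$ and let $N\to\infty$. Then $k$ is eventually admissible. Since $p_r\to p$ in $L^2$ as $r\to0$,
$$\sum_Q|Q|\,\mathbb ET_Q\le C2^\ell\|p_{h/k}-p_h\|_2^2\to0.$$
The cells with $\mathbb ET_Q>\ell^{2/3}/2$ therefore have vanishing total area. By (A.2), the expected flagged area is at most $Ck^{-7k}+o(1)$. Markov's inequality shows that $\hat k$ exists and is at least $k$ with probability at least $1-Ck^{-k}-o(1)$. As $k$ is arbitrary, the first claim follows.

For the second claim, take any admissible $k$. Let $\mathcal S$ be the nonrandom set of rough cells with $\mathbb ET_Q\le2\ell^{2/3}$. Since every $a_Q$ is nonnegative,
$$\sum_{Q\in\mathcal S}K(c_{Q_0}-c_Q)\le k^2\,\mathbb ET_{Q_0}\le2k^2\ell^{2/3}\qquad\text{for all }Q_0\in\mathcal S.\tag{A.3}$$
Averaging the bounds that define $\sigma(Q)$ over the radii $r=2^jh$, $0\le j<\ell$, gives
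$$\sigma(Q)\le\frac{10}{\ell h}\int\frac{1\{|x-c_Q|\le2^{\ell+1}h\}}{1+|x-c_Q|/h}\,d\nu(x).\tag{A.4}$$

Given $x$, choose $Q_0\in\mathcal S$ with center nearest to $x$. For every $Q\in\mathcal S$ we have $|c_{Q_0}-c_Q|\le2|x-c_Q|$, so the integrand in (A.4) is at most $2K(c_{Q_0}-c_Q)$. By admissibility, the integrand vanishes outside $B(0,6)$. Summing (A.4) over $\mathcal S$ and applying (A.3), we obtain
$$\sum_{Q\in\mathcal S}|Q|\,\sigma(Q)\le40\,hk^2\ell^{-1/3}\nu(B(0,6))\lesssim hk^{2-7k}.$$

By (A.2), a rough cell outside $\mathcal S$ is unflagged with probability at most $Ck^{-7k}$. Together with (A.1), this gives $\mathbb EU_k\lesssim h_kk^{2-7k}$. The sum of $kU_k/h_k$ over all admissible $k$ thus has bounded expectation. This sum dominates its term at $k=\hat k$. ∎

**Proof of Proposition 2.** Part (i) is in Lemma 3. For the rest, condition on the pilot sample, which fixes $k=\hat k$, the flags, and $\psi$. By (i), we may assume that $k$ exceeds any given constant. We use two facts repeatedly:

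- The absolute values of the coefficients in the bracket of (3.1) sum to at most $k^{2k}$.
- A square of side $2^jh$, $j\ge1$, is used by an empty cell only if one of its four children is empty. This has probability at most $4\exp(-ck4^j)$.

*Part (ii).* Write $\omega_i=\sum_{j\ge0}\omega_i^{(j)}$. Here $\omega_i^{(0)}$ comes from the cell containing $x_i$, and $\omega_i^{(j)}$ comes from empty cells that use a square of side $2^jh$.

In a nonempty unflagged cell,
$$\sum_{x_i\in Q}(\omega_i^{(0)}-1/p_h)^2=p_h^{-2}(N_Q-\mathbb EN_Q)^2/N_Q.$$
This contribution has bounded expectation, as one sees by splitting at $N_Q=\mathbb EN_Q/2$ and using Chernoff's bound below that value. In a flagged cell, the same sum is at most $Ck^{4k+2}+CN_Q$. There are at most $N/k$ cells, and a fraction at most $k^{-6k}$ is flagged. Hence $\mathbb E\sum_i(\omega_i^{(0)}-1/p_h(x_i))^2\le CN/k$.

For $j\ge1$, the weights $\omega_i^{(j)}$ are nonnegative and sum to at most $4^{j+1}k$ within each square of side $2^jh$. Thus
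$$\mathbb E\sum_i(\omega_i^{(j)})^2\le CN(4^jk)^2\exp(-ck4^j).$$
Minkowski's inequality now gives $\mathbb E\sum_i(\omega_i-1/p_h(x_i))^2\le CN/k$, which implies (ii).

*Part (iii).* Let $f=\operatorname{div}(g\psi)$. Since $\int f=0$, we must bound $\sum_Q\{I_Q(f)-\int_Qf\}$.

An empty cell $Q$ that uses the square $S$ has error at most $|Q|\operatorname{osc}_Sf$. By (A.1), the expected total absolute error of the empty cells is
$$\lesssim\sum_{j\ge1}2^jh\exp(-ck4^j)\lesssim h/k.$$

For the nonempty cells, condition also on which cell contains each observation, and write $\mathbb E_*$ for this expectation. The points are then independent, with density $p/(p_h|Q|)$ in $Q$. So the $I_Q(f)$ of nonempty cells are independent. By (A.1), the sum of their variances is
$$\lesssim h^3+h^2k^{4k}k^{-6k}\lesssim(h/k)^2,$$
where we used $k\le\log N$.

It remains to bound their conditional biases. Put $F_Q=\sum_{q\subset Q}|q|\operatorname{osc}_qf$, so that $\sum_QF_Q\lesssim h/k$ by (A.1).

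If $Q$ is unflagged, $\mathbb E_*I_Q(f)=\int_Qfp/p_h$. The function $p-p_{h/k}$ integrates to zero on each subcell, and $p_{h/k}-p_h$ integrates to zero on $Q$. Hence
$$\Big|\mathbb E_*I_Q(f)-\int_Qf\Big|\le CF_Q+C|Q|\sqrt{a_Q}\,\operatorname{osc}_Qf.$$
We have $\sqrt{a_Q}\le1/k$ unless $Q$ is rough, and $a_Q\le C$ always. These biases therefore sum to $\lesssim h/k+U_k$.

If $Q$ is flagged, put $u=p_{h/k}/p_h\in[c,C]$. A point of $Q$ falls in the subcell of $x$ with probability $u(x)/k^2$. Therefore
$$\mathbb E_*\big[(1-k^{3/2})^{m_j}\,\big|\,\xi_0,\ \xi_j=x\big]=(1-u(x)/\sqrt k)^{j-1}.$$
Summing the geometric series in (3.1), and using $\int_Qp/p_{h/k}=|Q|$, gives
$$\mathbb E_*[I_Q(f)|\xi_0]=\int_Qf\frac p{p_{h/k}}-\int_Q\{f-f(\xi_0)\}\frac p{p_{h/k}}\Big(1-\frac u{\sqrt k}\Big)^s.$$
The first integral is within $CF_Q$ of $\int_Qf$. The second is at most $|Q|e^{-cs/\sqrt k}\operatorname{osc}_Qf$ in absolute value. Since $\mathbb EN_Q\ge ck$, Chernoff's bound gives $\mathbb E[e^{-cs/\sqrt k};N_Q>0]\le Ce^{-c\sqrt k}$. By (A.1), the expected total absolute bias of the flagged cells is $\lesssim h/k$.

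Combining these bounds,
$$\mathbb E\Big[\Big|N^{-1/2}\sum_i\omega_if(x_i)\Big|\ \Big|\ \text{pilot}\Big]\lesssim\sqrt N\,(h/k+U_k).$$
Since $\sqrt Nh\le2\sqrt k$, Lemma 3 shows that this conditional expectation is $O_p((\log\hat k)^C\hat k^{-1/2})=o_p(1)$. ∎

**Lemma 4.** *In any dimension, if Assumptions 1–3 hold and $\hat k\to_p\infty$, then $\|\hat H-H\|_2\to_p0$.*

*Proof.* The function $\mu=(g,y^{*\prime})'$ is square integrable and locally essentially bounded in the interior of $\mathcal X$. Step 3 uses $O(\log^dN)$ cubes $S$, each with probability at least $c\log^{-d}N$. By Chebyshev's inequality, the pilot averages of $1_S$, $1_S\mu$, $1_S\varepsilon$, and $1_S\mu\varepsilon'$ are within $O_p(N^{-c})$ of their means, uniformly in $S$.

Under Assumption 3(i), the same holds for $1_S\varepsilon\varepsilon'$. This follows from the inequality $\mathbb E|\sum X_i|^r\le2\sum\mathbb E|X_i|^r$ for independent centered variables and $1\le r\le2$ (von Bahr and Esseen, 1965).

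Martingale convergence now gives $(\hat p,\hat g,\hat y)\to_p(p,g,y^*)$ in $L^2$. Also, $c\le\hat p\le C$ with probability tending to one. Since $\Pi Dg=0$ and $t\mapsto\Pi Mt$ is injective, the normal equations for $\tilde\theta$ yield $\tilde\theta\to_p\theta_0$.

Under Assumption 3(i), uniformly over the cubes $S$,
$$\hat\Sigma=\mathbb E[\Sigma_0(x_i)|x_i\in S]+R_S+o_p(1)\quad\text{on }S,$$
where $R_S$ is the sample covariance of $\mu(x_i)$ in $S$. The matrices $R_S$ are positive semidefinite and are bounded on compact subsets of the interior. Moreover,
$$\mathbb E\sum_S|S|\operatorname{tr}R_S\le\sum_S|S|\operatorname{tr}\mathrm{Var}(\mu(x_i)|x_i\in S)\to0.$$
So $\hat\Gamma\succeq cI$ with probability tending to one, and $\hat\Gamma\to_p\Gamma$ in $L^2$ on compact subsets of the interior. Both conclusions also hold under Assumption 3(ii), by uniform consistency.

Fix $\psi\in\bigcup_k\Psi_k$, and put $\eta=L\psi$ and $E=\hat H_j-\eta\in\mathcal H$. With probability tending to one, $\psi\in\Psi_{\hat k}$. The first-order condition of (3.2) then gives $\int E'(\hat\Gamma\hat H_j-\hat M_j)\le0$. By Proposition 1,
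$$c\|E\|_2^2\le\int E'(\hat M_j-\hat\Gamma\eta)=\int E'\{\hat M_j-M_j+\Gamma(H_j-\eta)+(\Gamma-\hat\Gamma)\eta\}.$$
Hence $\|E\|_2\le C\|H_j-\eta\|_2+o_p(1)$. The result follows because $\eta$ can be taken arbitrarily close to $H_j$. ∎

**Proof of Theorem 1.** Put $B_i=H(x_i)/p(x_i)$. In each half of the sample,
$$\frac1N\sum_i|\hat B_i-B_i|^2\le\frac{2\|\hat H\|_\infty^2}N\sum_i\Big(\omega_i-\frac1{p_h(x_i)}\Big)^2+\frac2N\sum_i\Big|\frac{\hat H}{p_h}-\frac Hp\Big|^2(x_i).$$
The first term is $o_p(1)$ by Proposition 2, because $\|\hat H\|_\infty\le C\log\hat k$. Given the pilot sample, the second has mean $2\int|\hat H/p_h-H/p|^2p$. This is $o_p(1)$ by Lemma 4 and dominated convergence, since $h^d\le2^d\log N/N$ and $p_r\to p$ a.e. Thus
$$n^{-1}\sum_{i=1}^n|\hat B_i-B_i|^2=o_p(1).\tag{A.5}$$
The Cauchy–Schwarz inequality and the law of large numbers give $\hat V\to_p\mathbb E[B_i'Z(y_i)]=\int H'M=V$.

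By (2.3) and Proposition 2(iii),
$$\hat V\sqrt n(\hat\theta_n-\theta_0)=-n^{-1/2}\sum_i\hat B_i'e_i+o_p(1).$$
Given the pilot sample and the main skills, the matrices $\hat B_i-B_i$ of a half are fixed. Its errors $e_i$ are then independent and centered, with bounded variances. By (A.5), we may replace $\hat B_i$ by $B_i$ at a cost of $o_p(1)$. Finally, $B_i'e_i$ has mean zero and variance $\int H'\Gamma H=V$, so the central limit theorem applies. ∎

## Appendix B. Extension to three or more skills

Let $d\ge3$. In Step 1, flag no cells, and let $\hat k$ be the largest power of two in $[16,\log N]$ with $\sum_Q|Q|\hat a_Q\le k^{-2}$.

For Step 2, let $\phi_S$ be a basis of the polynomials of degree less than $d/2$. Take it orthonormal for the uniform distribution on the dyadic cube $S$, with first entry $1$. Call $S$ *regular* if
$$G_S=(N|S|)^{-1}\sum_{x_i\in S}\phi_S(x_i)\phi_S(x_i)'\succeq I/\log k.$$
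Fit $f$ by least squares on $\phi_S$ in the smallest regular dyadic cube $S\supseteq Q$, and let $I_Q(f)$ be the integral of the fit over $Q$. Set $I_Q=0$ if there is no such cube.

**Proof of Theorem 2.** The proof of Theorem 1 uses $d=2$ only through Proposition 2, so it suffices to prove the three claims of that proposition.

Let $\bar a_k=\sum_Q|Q|a_Q$, which tends to zero for fixed $k$. By Lemma 1, its estimate has variance at most $Ck^{d-1}/N$. A union bound over $k\le\log N$ shows that $\hat k\to_p\infty$, and that $\bar a_{\hat k}\le2\hat k^{-2}$ with probability tending to one. Condition on a pilot sample with this property and with $k=\hat k$ large. Then $f=\operatorname{div}(g\psi)$ has $\Lambda^{d/2}$ norm $\lesssim1$.

*Irregular cells.* Since $\mathbb EG_S\succeq cI$, Bernstein's inequality shows that $S$ is irregular with probability at most $C\exp(-cN|S|)$. Consider the cells that use a given $S$ of side $2^jh$, $j\ge1$. There are none unless a child of $S$ is irregular. Together they give each point of $S$ a weight $|\omega_i^{(j)}|\lesssim1$. As the fit reproduces Taylor polynomials, their total integration error is $\lesssim(|S|+N_S/N)(2^jh)^{d/2}$.

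By Cauchy–Schwarz, level $j$ therefore has expected error $\lesssim(2^jh)^{d/2}\exp(-ck2^{jd})$, and $\mathbb EN^{-1}\sum_i(\omega_i^{(j)})^2\lesssim\exp(-ck2^{jd})$. All levels together contribute $\lesssim h^{d/2}/k$ to the error and, by Minkowski's inequality, $\lesssim1/k$ to the mean squared weight. Cells with no regular cube occur with probability at most $Ce^{-cN}$ and are negligible.

*Regular cells.* Suppose $|F|\le1$ and $F$ is $(1/h)$-Lipschitz on $Q$. Splitting $p-p_h$ at $p_{h/k}$ as before shows that
$$\frac1{N|Q|}\sum_{x_i\in Q}F(x_i)-\frac{p_h}{|Q|}\int_QF\quad\text{has mean }O(k^{-1}+\sqrt{a_Q})\text{ and variance }O(k^{-1}).\tag{B.1}$$
In particular, $\Delta_Q=\|G_Q-p_hI\|$ satisfies $\mathbb E\Delta_Q^2\le C(k^{-1}+a_Q)$.

Put $\gamma_Q=G_Q^{-1}\iota-\iota/p_h$ if $Q$ is regular, and $\gamma_Q=-\iota/p_h$ otherwise. Irregularity implies $\Delta_Q\ge c$, so $|\gamma_Q|\lesssim\min(1,\Delta_Q)$ in both cases. The weight from the fit in a point's own cell is $\omega_i^{(0)}=1/p_h(x_i)+\gamma_Q'\phi_Q(x_i)$. Since $N_Q/(N|Q|)\le C+\Delta_Q$,
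$$\mathbb E\frac1N\sum_i\big(\omega_i^{(0)}-1/p_h(x_i)\big)^2\lesssim\sum_Q|Q|\,\mathbb E\Delta_Q^2\lesssim1/k.$$
This proves claim (ii).

On each cell, let $\rho$ be $f$ minus its Lebesgue projection on $\phi_Q$. By Taylor's theorem, $|\rho|+h|\nabla\rho|\lesssim h^{d/2}$. The total integration error of the regular cells equals
$$\frac1N\sum_i\frac{\rho(x_i)}{p_h(x_i)}+\sum_Q|Q|\,\gamma_Q'\Big\{\frac1{N|Q|}\sum_{x_i\in Q}\phi_Q(x_i)\rho(x_i)\Big\}.$$
Apply (B.1), noting that $\int_Q\phi_Q\rho=0$. The first term has mean $\lesssim h^{d/2}(k^{-1}+\bar a_k^{1/2})$ in absolute value and standard deviation $\lesssim h^{d/2}N^{-1/2}$. By Cauchy–Schwarz, the second has expected absolute value $\lesssim h^{d/2}(k^{-1}+\bar a_k)$. The total expected error is therefore $\lesssim h^{d/2}/k\le C(Nk)^{-1/2}$, which proves claim (iii). ∎

## Appendix C. Lower bounds

Metrize $\mathcal P_m$ by the sup norm for $p$, the $C^1$ norm for $v$, and the Euclidean norm for $(\alpha,\beta)$. This space is complete. For each $n$, the law of the sample is continuous on it in total variation.

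Call a point *smooth* if $p$ and $v$ are $C^\infty$ and all the defining inequalities are strict. Smooth points are dense. For $p$, mix with the uniform density and approximate by a polynomial density. For $v$, contract the argument slightly toward the center of the cube, mollify, and multiply by a constant just below one.

**Lemma 5.** *Fix a smooth point $(p_0,v_0,\alpha_0,\beta_0)$ and a neighborhood of it. There are $c,C>0$ with the following property. If $1/h$ is a large integer and $0<\delta\le ch^{m-1}$, there are two priors on the neighborhood, with $(\alpha,\beta)$ equal to $(\alpha_0,\beta_0)$ and $(\alpha_0+\delta,\beta_0+\delta)$ respectively, whose sample laws $\mathbb P_0,\mathbb P_1$ have Kullback–Leibler divergence*
$$\mathcal K(\mathbb P_1\|\mathbb P_0)\le C(n\delta^4+n^2h^d\delta^2).$$

*Proof.* Let $\chi$ be smooth, radial, and supported in the unit ball, with $\int(\partial_1\chi)^2=1$. For $j\in\{0,\dots,1/h-1\}^d$, draw independent fair signs $r_j$ and independent shifts $z_j$ uniform on $[0,1]^d$. Extend them periodically to $j\in\mathbb Z^d$, and set
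$$u(x)=\sum_jr_j\,\chi(x/h-j-z_j).$$
Boundedly many terms can be nonzero at any $x$. Averaging over signs and shifts gives, for every $x$,
$$\mathbb Eu=0,\qquad\mathbb E\nabla u=0,\qquad\mathbb E[u\,\partial_1u]=0,\qquad h^2\,\mathbb E[\partial_1u\,\nabla u]=\iota.\tag{C.1}$$

Let $y_0^*$ be the assignment at the fixed point, and let $y_{01}^*$ be its first coordinate. For a small fixed $\epsilon>0$, put
$$p=p_0+\epsilon h\,\partial_1u,\qquad \tilde v=(\delta h/\epsilon)\,p_0(1+y_{01}^*)\,u.$$
By periodicity, $\int p=1$. Also $\|p-p_0\|_\infty=O(\epsilon)$ and $\|\tilde v\|_{\Lambda^m}\le C\delta h^{1-m}$. The priors are the laws of $(p,v_0,\alpha_0,\beta_0)$ and $(p,v_0+\tilde v,\alpha_0+\delta,\beta_0+\delta)$. They lie in the neighborhood if $\epsilon$, and then $c$, are small.

Let $A_1=\mathrm{diag}(\alpha_0+\delta,1,\dots,1)$. The conditional means of $(w_i,y_i)$ under the two priors differ by
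$$\Delta=\big(\tilde v,\ A_1^{-1}\{\nabla\tilde v-\delta(1+y_{01}^*)\iota\}\big).$$
We have $|\Delta|\le C\delta$, and (C.1) gives $\mathbb E[p(x)\Delta(x)]=0$ for every $x$.

The skills have the same joint law under $\mathbb P_0$ and $\mathbb P_1$, so we condition on them. Call $x_i$ *isolated* if no other point lies within periodic distance $Ch$. For $C$ large, the signs and shifts that can affect an isolated point affect no other point. Their posterior is therefore independent of the rest, with density proportional to $p(x_i)$ relative to the prior.

Thus $\Delta(x_i)$ has posterior mean zero at an isolated point. The point's contribution to $\mathcal K$ is at most the chi-square divergence $\mathbb E\exp(\Delta'\tilde\Delta)-1\le C\delta^4$, where $\Delta$ and $\tilde\Delta$ are independent posterior draws. By convexity of the divergence, the other points contribute at most $C\delta^2$ times their number. The expectation of that number is at most $Cn^2h^d$. ∎

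**Proof of Theorem 3.** (i) It suffices to treat $\kappa\le1/2$. Suppose that $n^\kappa(\hat\alpha_n-\alpha)$ is bounded in probability at every law. Then the sets
$$\mathcal F_J=\big\{P\in\mathcal P_m:\ P\{n^\kappa|\hat\alpha_n-\alpha|>J\}\le1/4\text{ for all }n\big\},\qquad J=1,2,\dots,$$
cover $\mathcal P_m$. They are closed, by continuity in total variation and Fatou's lemma. By Baire's theorem, some $\mathcal F_J$ contains a neighborhood of a smooth point.

The condition on $\kappa$ lets us choose $\tau$ with $(2-2\kappa)/d<\tau<\kappa/(m-1)$. Take $1/h=\lceil n^\tau\rceil$ and $\delta=3Jn^{-\kappa}$. Lemma 5 applies for large $n$ and gives $\mathcal K\to0$. But the event $|\hat\alpha_n-\alpha_0|\le Jn^{-\kappa}$ has probability at least $3/4$ under $\mathbb P_0$ and at most $1/4$ under $\mathbb P_1$. This contradicts Pinsker's inequality.

(ii) Apply Lemma 5 at any smooth point, with $\delta=\tau n^{-1/2}$ and $1/h=\lfloor c/\delta\rfloor$ for a fixed $\tau>0$. Pinsker's inequality bounds the total variation distance by $C\tau^2+o(1)$. Suppose the normal approximation were uniform, with $s_P\le\bar s$. Then $\mathbb P_0(\hat\alpha_n\le\alpha_0)\to1/2$, while $\mathbb P_1(\hat\alpha_n\le\alpha_0)\le\Phi(-\tau/\bar s)+o(1)$. The gap is of order $\tau$, a contradiction for small $\tau$.

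This covers the efficient variance, which is bounded on $\mathcal P_2$. Indeed, $t'Vt\ge c\|\Pi Mt\|_2^2$ there, and the right side is positive and continuous on the compact set of $(v,\alpha,\beta,t)$ with $|t|=1$.

The proofs for $\beta$ are identical. ∎
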